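\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\MC}{\textnormal{MC-Err}}
\newcommand{\Reg}{\textnormal{Regret}}

\title{Online Multicalibration under an Unknown Censoring Rule,\\ and Its Price for $\Phi$-Regret Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

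\begin{document}
\maketitle

\begin{abstract}
Farina and Perdomo reduce online multicalibration to online learning, and extend their reduction to outcomes that are censored by a known rule. We ask what happens when the rule is unknown. Each outcome is revealed with a probability that is an arbitrary unknown function of the forecast, bounded away from zero. The forecaster must be multicalibrated over all rounds, against an adversary who sees the past forecasts.

We show that the minimax error for $d$-dimensional outcomes is $\widetilde\Theta(\sqrt T+T^{2/3-1/(3d)})$. Ignorance of the rule therefore costs only logarithmic factors in dimensions one and two, and a polynomial factor from dimension three on. The upper bound is an efficient black-box reduction to full-information online learning. It never estimates the rule. Instead, it republishes old forecasts in a way that makes the unknown probabilities cancel. The lower bound holds even for Lipschitz rules.

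We also settle the corresponding question for contextual $\Phi$-regret, where the loss is revealed with an unknown probability that depends on the action. The optimal rate over convex action sets in $\R^d$ is $\widetilde\Theta(\sqrt T+T^{2/3-2/(3(d-1))})$, so $\sqrt T$ regret survives up to dimension five. Kernel deviations on the Euclidean ball attain the lower bound.
\end{abstract}

\section{Introduction}

A forecast often affects whether its own outcome is recorded. A risk score influences whether a physician orders a test, and a credit score influences whether a loan is made. This is the selective labels problem \cite{LKL17}. It is a particular concern for multicalibration \cite{HKRR18}, whose purpose is to make forecasts unbiased on many groups at once, including groups whose outcomes are recorded less often.

Farina and Perdomo \cite{FP26} recently showed that online multicalibration follows from two ingredients: a no-regret learner for the class of tests, and a solver for expected variational inequalities (EVIs). Best responding to the resulting forecasts then minimizes $\Phi$-regret. They also introduced a censored version of the problem, in which the forecast determines whether the outcome is seen and the error is summed over all rounds. They obtain error $\widetilde O(T^{3/4})$ for it, assuming that the forecaster knows the censoring rule.

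In the examples above, however, the rule describes how other people react to a forecast. It is noisy, it may jump at round numbers, and the forecaster is not told what it is. Suppose that every forecast leads to an observation with probability at least some constant. If these probabilities are known, reweighting the observations restores the $\sqrt T$ rate. If they are unknown, reweighting is unavailable, and skipping the censored rounds controls the wrong sum. Nor can the rule be learned in any usual sense, since an arbitrary function says nothing about points where it has not been sampled. This leads to two questions.

\begin{enumerate}[label=(Q\arabic*)]
\item Does online multicalibration still reduce to online learning when the censoring rule is unknown and arbitrary? What does it cost not to know the rule?
\item What is the cost for a decision maker who minimizes $\Phi$-regret, and whose feedback is censored according to the action taken?
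\end{enumerate}

We answer both up to logarithmic factors. An unknown rule turns out to act like a fee for each unbiased observation. For a forecaster, the fee is the largest spacing that $T$ points can have in the outcome space. For a decision maker, it is the square of the corresponding spacing on a sphere.

\subsection{Background: Forecasting under Censoring}

Fix a norm on $\R^d$ and a compact convex set $\cY\subset\R^d$ of diameter one. Let $\cH$ be a class of tests $h:\cX\times\cY\to\R^d$ whose values have dual norm at most one. The horizon $T\ge2$ and a constant $\pi_0\in(0,1]$ are known.

\begin{definition}[Multicalibration under Unknown Censoring]\label{def:model}
A \emph{censoring rule} is any function $\pi:\cY\to[\pi_0,1]$. It is fixed before play and hidden from the forecaster. Round $t$ proceeds as follows.
\begin{enumerate}[nosep]
\item Nature, who knows $\pi$ and $p_1,\dots,p_{t-1}$, chooses $(x_t,y_t)\in\cX\times\cY$ and shows $x_t$.
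\item The forecaster chooses a distribution $\cD_t$ and publishes $p_t\sim\cD_t$.
\item The forecaster receives a fresh bit $I_t\sim\mathrm{Bernoulli}(\pi(p_t))$, and sees $y_t$ if $I_t=1$.
\end{enumerate}
The error is $\MC_T=\sup_{h\in\cH}\sum_{t=1}^T\E_{p\sim\cD_t}\big[h(x_t,p)^\top(y_t-p)\big]$.
\end{definition}

Nature may adapt to the published forecasts, but is not shown the bits $I_t$. Our upper bounds use this restriction, and we do not determine the rate without it. Our lower bounds use sequences that are fixed in advance.

The class $\cH$ is accessed only through a full-information learner.

\begin{definition}[$\Lambda$-Learner]
A \emph{gain} is a finite convex combination of maps $h\mapsto h(x,p)^\top v$ with $\|v\|\le1$. For $\Lambda\ge1$, a \emph{$\Lambda$-learner} for $\cH$ is a deterministic online algorithm that outputs functions $h_1,h_2,\dots$ with values of dual norm at most one, and satisfies
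\[
\sup_{h\in\cH}\sum_{i=1}^n\big(G_i(h)-G_i(h_i)\big)\le\sqrt{\Lambda n}
\]
for every $n$ and every sequence of gains $G_1,\dots,G_n$.
\end{definition}

Hedge gives $\Lambda=O(\log|\cH|)$. Projected gradient descent gives $\Lambda=O(1)$ for the unit ball of a reproducing kernel Hilbert space (RKHS) whose kernel is bounded by one. The second ingredient is the following.

\begin{fact}[\cite{ZAT25}]\label{fact:evi}
For every bounded $S:\cY\to\R^d$ and $\varepsilon>0$, there is a finitely supported distribution $Q$ on $\cY$ such that $\E_{q\sim Q}[S(q)^\top(y-q)]\le\varepsilon$ for all $y\in\cY$. If $\cY$ is well bounded and given by a separation oracle, then $Q$ can be found with $\mathrm{poly}(d,\log(\sup\|S\|_2/\varepsilon))$ time and evaluations of $S$.
\end{fact}

We say that $Q$ solves the EVI for $S$ to precision $\varepsilon$. No continuity of $S$ is needed. Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants. A tilde also hides powers of $\log T$ and the dependence on $\pi_0$.

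\subsection{Contributions and Techniques}

\paragraph{The Price of an Unknown Rule.} Define the \emph{spacing} of $\cY$ by
\[
r_T=\max_{w_1,\dots,w_T\in\cY}\ \min_{s\ne t}\|w_s-w_t\|.
\]
Comparing volumes gives $r_T\le3T^{-1/d}$. If $\cY$ has an interior point, it also gives $r_T\ge c_{\cY}T^{-1/d}$ for a constant $c_\cY>0$.

\begin{theorem}[Informal]
Any $\Lambda$-learner can be efficiently converted into a forecaster whose expected error under every censoring rule is
\[
\widetilde O\big(\sqrt{\Lambda T}+(\Lambda\, r_T\,T^2)^{1/3}\big).
\]
This is optimal for every $\cY$ and every $\Lambda\le T$.
\end{theorem}

For outcomes with two or three classes, the rate is thus $\sqrt T$, as with full information. With four classes it is $T^{5/9}$, and with five it is $T^{7/12}$. The standard method, which explores at one fixed forecast, gives $T^{2/3}$ in every dimension (Section~\ref{sec:subsample}).

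The reduction rests on a telescoping sum. Take $K$ old forecasts $a_1,\dots,a_K$ whose censoring bits have not yet been read, and republish a uniformly random one, $a_i$. Keep the new outcome only if it is revealed and the old outcomes at $a_1,\dots,a_{i-1}$ were all censored. The probability of keeping it is
\begin{equation}\label{eq:telescope}
\frac1K\sum_{i=1}^K\pi(a_i)\prod_{k<i}\big(1-\pi(a_k)\big)=\frac1K\Big(1-\prod_{k=1}^K\big(1-\pi(a_k)\big)\Big).
\end{equation}
For logarithmic $K$ this is essentially $1/K$, whatever the rule is. The cost of such a \emph{replay} is the distance from $a_i$ to the forecast that we wanted to make. We store old forecasts so that, on average, unread ones are available within distance $\widetilde O(r_T)$. The resulting map from intended to published forecasts is discontinuous, which an EVI solver can accommodate.

\paragraph{The Price for a Decision Maker.} A decision maker who best responds to a replayed forecast loses only a second-order amount. This gives a better rate than the one obtained by bounding $\Phi$-regret by multicalibration error.

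\begin{theorem}[Informal]
Suppose that the loss vector is revealed with an unknown probability depending on the action. For every convex action set in $\R^d$, and every class of contextual deviations with a $\sqrt T$-regret learner, one can achieve expected $\Phi$-regret $\widetilde O(\sqrt T+T^{2/3-2/(3(d-1))})$. This is optimal for kernel deviations on the Euclidean ball.
\end{theorem}

\subsection{Related Work}

\paragraph{Multicalibration.} The closest work is \cite{FP26}. We take from it the combination of a learner with an EVI, the tests associated with deviations, and the censored problem itself; see also \cite{NRRX25} for finite classes of tests. The rule in \cite{FP26} is a known $\{0,1\}$-valued function of the announced distribution. Ours is an unknown randomized function of the published forecast. Corollary~\ref{cor:zeros} extends our algorithm to rules that may vanish. In the batch setting, multicalibration corrects for unknown propensities that lie in a given class \cite{KKG22}. We assume no such class.

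\paragraph{Online Learning with Missing Feedback.} The $T^{2/3}$ trade-off for observations with a constant fee comes from label-efficient prediction \cite{CLS05}. Partial monitoring assumes a known feedback structure \cite{Per11}. Adversarial decision making \cite{FRSS22} lets Nature choose a new model in every round, whereas we exploit that the rule stays fixed. Unknown observation probabilities for finitely many actions are studied in \cite{EFHC22}.

Identity~\eqref{eq:telescope} is a relative of geometric resampling \cite{NB16}, which estimates an inverse probability by a waiting time. Koc\'ak, Neu and Valko \cite{KNV16} used that idea with a single unknown observation probability. Both works draw repeatedly from one coin. In our setting every record may come from a different coin, so we also randomize which coin is tossed next.

\paragraph{Missing Data.} Our lower bounds correlate random propensities with the outcomes, following Robins and Ritov \cite{RR97} and Robins et al.\ \cite{RTLV09}. The new element is a player who can move, at a cost, to a point with a different propensity. The threshold $d=2$ also appears for matching estimators, whose bias is $O(n^{-1/d})$ for smooth regression functions \cite{AI06}. Our upper bounds need no smoothness of the outcomes, the tests or the rule.

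\section{A Black-Box Reduction That Never Learns the Censoring Rule}

We first show that it suffices to keep each round with the same probability. We then use replays to arrange this. In all upper bounds we condition on Nature's coins, so that every random variable takes finitely many values.

\subsection{Learning from a Random Subset of the Rounds}\label{sec:subsample}

The next lemma uses the known device of deriving a uniform martingale bound from a regret bound \cite{RS17}.

\begin{lemma}\label{lem:sub}
Let $(\cF_t)$ be a filtration and write $\E_t=\E[\,\cdot\mid\cF_t]$. Let the bit $A_t$ and the gain $G_t$ be $\cF_{t+1}$-measurable. Feed $G_t$ to a $\Lambda$-learner whenever $A_t=1$, and let $h_t$ be its output at the start of round $t$. With $n=\E\sum_tA_t$,
\[
\E\sup_{h\in\cH}\sum_t\E_t[A_tG_t(h)]\le\E\sum_tA_tG_t(h_t)+4\sqrt{\Lambda n}.
\]
\end{lemma}

\begin{proof}
Given the entire run, draw independent pairs $(A'_t,G'_t)$, the $t$-th from the conditional law of $(A_t,G_t)$ given $\cF_t$. By Jensen's inequality, the left side is at most
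\[
\E\sup_h\sum_tA'_tG'_t(h)\le\E\sup_h\sum_tA_tG_t(h)+\E\sup_h\sum_t(A'_tG'_t-A_tG_t)(h).
\]
The regret guarantee bounds the first term by $\E\sum_tA_tG_t(h_t)+\sqrt{\Lambda n}$.

For the second term, feed the gain $\frac12(A'_tG'_t-A_tG_t)$ to another copy of the learner whenever $A_t+A'_t\ge1$. Its output in round $t$ is determined by the earlier pairs. Given $\cF_t$ and the earlier primed pairs, the two pairs of round $t$ have the same law. Hence this copy has expected total gain zero, and the second term is at most $2\sqrt{2\Lambda n}$.
\end{proof}

\paragraph{Two baselines.} Draw $q_t$ from a solution of the EVI for $h_t(x_t,\cdot)$ to precision $1/T$, and let $G_t(h)=h(x_t,q_t)^\top(y_t-q_t)$. Suppose that $\Pr[A_t=1\mid\cF_t,q_t]$ equals a constant $\alpha$. Dividing Lemma~\ref{lem:sub} by $\alpha$ gives
\[
\E\sup_h\sum_t\E_tG_t(h)\le1+4\sqrt{\Lambda T/\alpha}.
\]
If $\pi$ is known, we can publish $q_t$ and keep a revealed outcome with probability $\pi_0/\pi(q_t)$. Then $\alpha=\pi_0$, and the error is $O(\sqrt{\Lambda T/\pi_0})$.

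If $\pi$ is unknown, we can publish a fixed $p_\star$ in place of $q_t$ with probability $\gamma$, and keep only the outcomes revealed in those rounds. This is the exploration scheme of \cite{FP26}, analyzed as in \cite{CLS05}. Now $\alpha=\gamma\pi(p_\star)$ and exploring adds at most $2\gamma T$ to the error. The best $\gamma$ gives $O((\Lambda T^2/\pi_0)^{1/3})$. We call this the \emph{fixed-probe} forecaster.

\subsection{Cancelling the Rule with Replays}

Fix a pseudometric $\rho$ on $\cY$ with values in $[0,1]$, and let $K=\lceil2\ln(T)/\pi_0\rceil$. The forecaster keeps \emph{bins} at levels $j=0,1,2,\dots$. Each bin has a center in $\cY$ and holds at most $K$ records $(p_s,I_s)$. Initially there are no bins. A bin may be emptied, but it is never deleted.

The \emph{level-$j$ bin of $q$} is the oldest bin at level $j$ whose center is within $\rho$-distance $2^{-j}$ of $q$. The \emph{depth} $j(q)$ is the least $j$ for which this bin is missing or holds fewer than $K$ records. There is at most one bin at level zero, so either every point has depth zero or none does. In the first case we call the round \emph{idle}.

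In any other round, let $a_1(q),\dots,a_K(q)$ be the forecasts in the level-$(j(q)-1)$ bin of $q$. A forecast is only ever stored in one of its own bins, so
\begin{equation}\label{eq:near}
\rho(a_i(q),q)\le4\cdot2^{-j(q)}.
\end{equation}
For a function $h$ and a replay probability $\gamma$, define
\[
\bar h(x,q)=(1-\gamma)\,h(x,q)+\frac\gamma K\sum_{i=1}^Kh(x,a_i(q)),
\]
using the bins as they stand at the start of the round. In Algorithm~\ref{alg:replay}, this is the expected value of $h(x,p_t)$ when the intended forecast is $q$.

\begin{algorithm}[t]
\caption{Forecasting with replays}\label{alg:replay}
\DontPrintSemicolon
\KwData{A $\Lambda$-learner, a pseudometric $\rho$, and a probability $\gamma\le1/(16K)$}
\For{$t=1,\dots,T$}{
Receive $x_t$, and let $h_t$ be the learner's current output\;
\eIf{the round is idle}{
Choose any $q_t\in\cY$ and select \textsc{store}\;
}{
Draw $q_t$ from a solution of the EVI for $\bar h_t(x_t,\cdot)$ to precision $1/T$\;
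Select \textsc{replay} with probability $\gamma$, and \textsc{store} otherwise\;
}
\eIf{\textnormal{\textsc{store}} was selected}{
Publish $p_t=q_t$, set $A_t=0$, and ignore the outcome\;
Put $(p_t,I_t)$, with the bit unread, in the level-$j(q_t)$ bin of $q_t$ (if that bin is missing, create it with center $q_t$)\;
}{
Draw $i$ uniformly from $\{1,\dots,K\}$ and publish $p_t=a_i(q_t)$\;
Empty the level-$(j(q_t)-1)$ bin of $q_t$ and read its bits $I^{(1)},\dots,I^{(K)}$\;
Set $A_t=I_t\prod_{k<i}(1-I^{(k)})$\;
If $A_t=1$, feed the learner the gain $G_t(h)=\bar h(x_t,q_t)^\top(y_t-q_t)$\;
}
}
\end{algorithm}

Each evaluation of $\bar h_t$ takes $K+1$ evaluations of $h_t$ and at most $t$ distance computations. By Fact~\ref{fact:evi}, the algorithm is efficient whenever the learner is.

Let $\cF_t$ be the history up to and including Nature's choice of $(x_t,y_t)$, \emph{except} for the bits that are still in bins. Let $\alpha=\gamma/K$.

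\begin{lemma}\label{lem:coin}
In every round that is not idle,
\[
\Pr[A_t=1\mid\cF_t,q_t]=\alpha(1-\eta_t),\qquad\text{where }\eta_t=\prod_{k=1}^K\big(1-\pi(a_k(q_t))\big)\le T^{-2}.
\]
\end{lemma}

\begin{proof}
Neither Nature nor the algorithm uses a stored bit before its bin is emptied. The law of the run is therefore unchanged if each stored bit is drawn only at that moment. So, given $\cF_t$ and $q_t$, the bits $I^{(k)}$ are independent with means $\pi(a_k(q_t))$. They are also independent of the decision to replay, of $i$, and of $I_t$. Now apply~\eqref{eq:telescope}. Finally, $\eta_t\le e^{-\pi_0K}\le T^{-2}$.
\end{proof}

Next we bound how far the replays move. Let $N_j$ be the largest number of points of $\cY$ with pairwise $\rho$-distances greater than $2^{-j}$. For $\kappa\in\{1,2\}$, call $W\in[1,T]$ a \emph{$\kappa$-budget} if, for some integer $J\ge-1$,
\begin{equation}\label{eq:budget}
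\sum_{j=0}^J2^{-\kappa j}N_j+2^{-\kappa(J+1)}T\le W.
\end{equation}
Taking $J=-1$ shows that $T$ is always a budget.

\begin{lemma}\label{lem:move}
If $W$ is a $\kappa$-budget, then $\E\sum_t\rho(p_t,q_t)^\kappa\le64\gamma KW$. The expected number of idle rounds is at most $2K+32\gamma K^2W$.
\end{lemma}

\begin{proof}
Let $n_j$ be the expected number of rounds with $j(q_t)=j$. In expectation, at least $(1-\gamma)n_j$ records enter level $j$, and exactly $\gamma Kn_{j+1}$ leave it. The centers at level $j$ are more than $2^{-j}$ apart, so at most $KN_j$ records remain there at the end. Since $\gamma\le1/2$,
\begin{equation}\label{eq:flow}
n_j\le2KN_j+2\gamma Kn_{j+1}.
\end{equation}
Put $c_j=2^{-\kappa j}n_j$. As $\gamma K\le1/16$ and $\kappa\le2$, we get $c_j\le2K\,2^{-\kappa j}N_j+c_{j+1}/2$. Summing over $j\le J$ and rearranging gives
\[
\sum_{j\le J}c_j\le4K\sum_{j\le J}2^{-\kappa j}N_j+c_{J+1}.
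\]
Also $\sum_{j>J}c_j\le2^{-\kappa(J+1)}T$. Hence $\sum_jc_j\le4KW$.

By~\eqref{eq:near}, $\E\sum_t\rho(p_t,q_t)^\kappa\le4^\kappa\gamma\sum_jc_j\le64\gamma KW$. For the idle rounds, apply~\eqref{eq:flow} with $j=0$, using $N_0=1$ and $n_1\le4c_1\le16KW$.
\end{proof}

The following theorem is our main reduction. It says that the intended forecasts are unbiased against tests evaluated at the published ones, and that the two are close.

\begin{theorem}\label{thm:red}
Let $W$ be a $\kappa$-budget, and run Algorithm~\ref{alg:replay} with $\gamma=\frac1{16K}\min\{1,(\Lambda T/W^2)^{1/3}\}$. For every censoring rule and every strategy of Nature, both
\[
\E\sup_{h\in\cH}\sum_{t=1}^T\E_t\big[h(x_t,p_t)^\top(y_t-q_t)\big]\qquad\text{and}\qquad\E\sum_{t=1}^T\rho(p_t,q_t)^\kappa
\]
are $O\big(K\sqrt{\Lambda T}+K(\Lambda TW)^{1/3}\big)$.
\end{theorem}

\begin{proof}
In idle rounds set $G_t=0$ and $\eta_t=0$. In the other rounds, define $G_t$ by the formula in the algorithm, whether or not it is fed to the learner. In those rounds,
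\[
\E_tG_t(h)=\E_t\big[h(x_t,p_t)^\top(y_t-q_t)\big].
\]
The EVI gives $\E_tG_t(h_t)\le1/T$, because $y_t$ is $\cF_t$-measurable. For $h\in\cH$ and for $h=h_t$ we have $|G_t(h)|\le1$, so Lemma~\ref{lem:coin} gives
\[
\big|\alpha^{-1}\E_t[A_tG_t(h)]-\E_tG_t(h)\big|\le\E_t\eta_t.
\]
Apply Lemma~\ref{lem:sub}, in which $n\le\alpha T$, and divide by $\alpha$:
\begin{equation}\label{eq:main}
\E\sup_h\sum_t\E_tG_t(h)\le1+2\sum_t\E\eta_t+4\sqrt{\Lambda KT/\gamma}.
\end{equation}
Here $\sum_t\E\eta_t\le1$. Each idle round contributes at most one to the first quantity in the theorem. By Lemma~\ref{lem:move}, both quantities are therefore
\[
O\big(\sqrt{\Lambda KT/\gamma}+\gamma K^2W+K\big).
\]
Substituting $\gamma$ completes the proof.
\end{proof}

\section{Optimal Rates for Online Multicalibration}

\subsection{An Upper Bound for Every Outcome Space}

\begin{theorem}\label{thm:upper}
With $\rho(p,q)=\|p-q\|$ and a suitable $\gamma$, Algorithm~\ref{alg:replay} satisfies, for every censoring rule and every strategy of Nature,
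\[
\E\,\MC_T=O\Big(\frac{\log T}{\pi_0}\Big(\sqrt{\Lambda T}+(\Lambda\,r_T\,T^2\log T)^{1/3}\Big)\Big).
\]
\end{theorem}

\begin{proof}
The law of $p_t$ given $\cF_t$ is $\cD_t$, and
\[
h(x_t,p_t)^\top(y_t-p_t)\le h(x_t,p_t)^\top(y_t-q_t)+\|p_t-q_t\|.
\]
By Theorem~\ref{thm:red}, it suffices to find a $1$-budget $W=O(Tr_T\log T)$.

Let $J$ be the largest integer with $2^{-J}\ge r_T$. Since $1/T\le r_T\le1$, we have $0\le J\le\log_2T$. Fix $j\le J$, so that $N_j<T$, and take $N_j$ points that are more than $2^{-j}$ apart. Each is an endpoint of a segment in $\cY$ of length $2^{-j}/4$, because $\cY$ is convex with diameter one. On each segment, place $k=\lceil T/N_j\rceil\le2T/N_j$ points at spacing $2^{-j}/(4k)$. Different segments are more than $2^{-j}/2$ apart, so
\[
r_T\ge\frac{2^{-j}}{4k}\ge\frac{2^{-j}N_j}{8T}.
\]
Every term on the left of~\eqref{eq:budget} is thus at most $8Tr_T$, and we may take $W=\min\{T,\,8(J+2)Tr_T\}$.
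\end{proof}

\paragraph{Rules that may vanish.} The hard rules of \cite{FP26} hide some outcomes with certainty, but come with a known way of obtaining an observation. One forecaster can handle both kinds of rule without being told which it faces. When $\pi$ is $\{0,1\}$-valued, the bits are determined by the forecasts, so hiding them from Nature is no restriction.

\begin{corollary}\label{cor:zeros}
Let $\Lambda\le T$, and allow any unknown $\pi:\cY\to[0,1]$ with $\pi(p_\star)\ge\pi_0$ at a known point $p_\star$. There is a forecaster with expected error $O(K(\Lambda T^2)^{1/3})$ for all such rules, which also meets the bound of Theorem~\ref{thm:upper} whenever $\pi\ge\pi_0$ everywhere.
\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg:replay} through the first round $\tau$ in which it empties a bin whose bits are all zero. Then start the fixed-probe forecaster afresh. If $\pi\ge\pi_0$, then $\Pr[\tau\le T]\le1/T$, and the switch adds $O(1)$ to the expected error.

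For general $\pi$, apply the proof of Theorem~\ref{thm:red} to the rounds $t\le\tau$. That proof used $\pi\ge\pi_0$ only to bound $\sum_t\E\eta_t$ in~\eqref{eq:main}. Here we have
\[
\gamma\,\E\sum_{t\le\min\{\tau,T\}}\eta_t=\Pr[\tau\le T]\le1,
\]
and $1/\gamma\le16KT^{1/3}$. Since $W\le T$, each of the two phases has expected error $O(K(\Lambda T^2)^{1/3})$.
\end{proof}

\paragraph{Tests without contexts.} The dependence on dimension comes from contexts that force the forecast to move. Without them, a forecaster facing a fixed sequence can repeat itself at no cost.

\begin{proposition}
If the tests do not depend on $x$ and the outcomes are fixed in advance, then expected error $O(\sqrt{\Lambda KT}+K)$ is achievable in every dimension.
\end{proposition}

\begin{proof}
Split time into blocks of $K$ rounds. In each block, draw $q$ from a solution of the EVI for the learner's output to precision $1/T$, and publish it $K$ times. If any outcome is revealed, feed the learner $h\mapsto h(q)^\top(\hat y-q)$, where $\hat y$ is the mean of the revealed outcomes. Given $q$, this happens with probability at least $1-T^{-2}$. Given also that it happens, symmetry shows that $\E\hat y$ is the mean outcome of the whole block. As in~\eqref{eq:main}, the error summed over block means is $O(\sqrt{\Lambda T/K}+1)$. Multiply by $K$, and add $K$ for a final incomplete block.
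\end{proof}

\subsection{The Necessity of the Spacing Term}\label{sec:lower}

We now build a rule that conceals a bias from any player who stays near the correct forecast. We describe it for actions in an arbitrary normed space, so that it can be reused in Section~\ref{sec:phi}.

Take sites $u_1,\dots,u_T$ at pairwise distance at least $4r$. For an integer $M\le T$, assign each round $t$ to a group $g(t)\in\{1,\dots,M\}$, with at most $2T/M$ rounds in each group. Fix $\beta\in(0,1/4]$. Draw $\theta$ uniformly from $\{\pm1\}^M$. Given $\theta$, draw independent signs $b_t\in\{\pm1\}$ with means $\beta\theta_{g(t)}$. Define
\begin{equation}\label{eq:rule}
\pi(a)=\frac12\Big(1-\beta\sum_{s=1}^T\theta_{g(s)}\,b_s\,\psi_s(a)\Big),\qquad
\psi_s(a)=\min\Big\{1,\max\Big\{0,\,2-\frac{\|a-u_s\|}r\Big\}\Big\}.
\end{equation}
At most one $\psi_s$ is nonzero at any point. The rule takes values in $[3/8,5/8]$ and is $\beta/(2r)$-Lipschitz.

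In round $t$, a player chooses an action $a_t$ and sees $b_t$ with probability $\pi(a_t)$. Call the round \emph{stray} if $\|a_t-u_t\|>r$, and let $\nu$ be the expected number of stray rounds. By visiting site $t$ early, the player can learn something about $b_t$ in advance. We measure this by
\[
e_t=\E[b_t\mid\theta,\ \text{the player's coins and observations before round }t]-\beta\theta_{g(t)}.
\]

\begin{lemma}\label{lem:hard}
The following hold for every player.
\begin{enumerate}[label=(\alph*),nosep]
\item $\sum_t\E|e_t|^\kappa\le(2\beta)^\kappa\nu$ for $\kappa\in\{1,2\}$.
\item If $\nu\le M/(704\beta^2)$, and each $\hat\theta_t$ is a function of $a_t$, then $\sum_t\Pr[\hat\theta_t\ne\theta_{g(t)}]\ge T/4$.
\item If~\eqref{eq:rule} is replaced by $\pi\equiv1/2$, then $e_t=0$, and (b) holds with $T$ in place of $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $\theta$, the likelihood of the observations factorizes over the signs $b_s$, so their posterior is a product measure. Before round $t$, the posterior mean $m$ of $b_t$ changes only in rounds whose action has $\psi_t>0$. Such a round multiplies the likelihood by a factor proportional to $1+\xi b_t$, with $|\xi|\le\beta$. It moves $m$ by
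\[
\frac{|\xi|(1-m^2)}{1+m\xi}\le2\beta.
\]
Thus $e_t$ is a sum of martingale differences bounded by $2\beta$, one for each such round. If there are $k_t$ of these rounds, then $\E|e_t|^\kappa\le(2\beta)^\kappa\E k_t$. Each such round is stray and is counted for only one $t$, so $\sum_t\E k_t\le\nu$.

(b) We analyze an enlarged transcript, which determines the player's actions. It starts with the player's coins. In a stray round $t$, before the bit $I_t$, it also announces $b_t$ and the sign $b_s$ of the site with $\psi_s(a_t)>0$, if there is one. Let $P_\theta$ be its law given $\theta$.

Consider a round $t$ that is not stray and whose sign has not been announced. Then $b_t$ has not affected the transcript so far, and $\psi_t(a_t)=1$. For each $b\in\{\pm1\}$,
\[
\Pr[I_t=1,\ b_t=b]=\frac{1+\beta\theta_{g(t)}b}2\cdot\frac{1-\beta\theta_{g(t)}b}2=\frac{1-\beta^2}4.
\]
The observation in this round therefore has the same law for every $\theta$. If $I_t=0$, the conditional mean of $b_t$ becomes $2\beta\theta_{g(t)}/(1+\beta^2)$, and it stays there until $b_t$ is announced.

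Every other step of the transcript is a single bit. Either it is already determined, or its conditional probability is $\frac12+\theta_g\xi$, where the group $g$ and the number $\xi\in[-\beta,\beta]$ are determined by the past. Flipping $\theta_g$ changes such a step by relative entropy at most
\[
\frac{4\xi^2}{1/4-\xi^2}\le22\beta^2.
\]
A stray round accounts for at most four such steps: two announcements, its own bit, and the later bit $I_s$ of the site it announced. Write $\theta^g$ for $\theta$ with coordinate $g$ flipped. The chain rule gives
\[
\frac1M\sum_g\E_\theta\,\mathrm{KL}(P_\theta\,\|\,P_{\theta^g})\le\frac{88\beta^2\nu}M\le\frac18.
\]
Let $\delta_g=\E_\theta\,\mathrm{TV}(P_\theta,P_{\theta^g})$. By the inequalities of Pinsker and Jensen, $\sum_g\delta_g\le M/4$. Hence
\[
\sum_t\Pr[\hat\theta_t\ne\theta_{g(t)}]\ge\sum_t\frac{1-\delta_{g(t)}}2\ge\frac T2-\frac TM\sum_g\delta_g\ge\frac T4.
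\]

(c) Repeat both arguments with every $\psi_s$ equal to zero and every round counted as stray.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\cY$ and all integers $1\le M\le T$, there is a class of $2^M$ tests with the following property. For every forecaster, there are a fixed sequence $(x_t,y_t)_{t\le T}$ and a $1$-Lipschitz rule $\pi:\cY\to[3/8,5/8]$ such that
\[
\E\,\MC_T=\Omega\big(\sqrt{MT}+(M\,r_T\,T^2)^{1/3}\big).
\]
\end{theorem}

\begin{proof}
Choose $w_1,\dots,w_T\in\cY$ at pairwise distance at least $r_T$, and $y^+,y^-\in\cY$ at distance one. Set
\[
u_t=\frac{w_t}2+\frac{y^++y^-}4,\qquad v=\frac{y^+-y^-}4,\qquad r=\frac{r_T}8.
\]
Nature plays $x_t=t$ and $y_t=u_t+b_tv$, which lies in $\cY$. Given $\theta$, the mean outcome is $m_t=u_t+\beta\theta_{g(t)}v$. Let $h_\theta(t,p)$ be a vector of dual norm at most one with $h_\theta(t,p)^\top(m_t-p)=\|m_t-p\|$. The class is $\{h_\theta\}$. Put $\Delta=\sum_t\E\|m_t-p_t\|$. Since $\|v\|=1/4$, averaging over the instance gives
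\begin{equation}\label{eq:lb}
\E\,\MC_T\ge\E\sum_th_\theta(t,p_t)^\top(y_t-p_t)\ge\Delta-\frac14\sum_t\E|e_t|.
\end{equation}
Let $\hat\theta_t$ indicate which of the points $u_t\pm\beta v$ is nearer to $p_t$. A wrong guess forces $\|m_t-p_t\|\ge\beta/4$.

Suppose first that $r^2<M/T$, so that $(Mr_TT^2)^{1/3}\le2\sqrt{MT}$. Use $\pi\equiv1/2$ and $\beta=\sqrt{M/(704T)}$. Lemma~\ref{lem:hard}(c) and~\eqref{eq:lb} give error at least $\beta T/16=\Omega(\sqrt{MT})$.

Now suppose that $r^2\ge M/T$, so that $\sqrt{MT}\le(MrT^2)^{1/3}$. Use the rule~\eqref{eq:rule} with $\beta=\frac12(rM/T)^{1/3}\le r/2$. A stray round has $\|m_t-p_t\|\ge r/2$, so $\Delta\ge r\nu/2$. By Lemma~\ref{lem:hard}(a), the term subtracted in~\eqref{eq:lb} is at most $\beta\nu/2\le\Delta/2$. By Lemma~\ref{lem:hard}(b), either $\nu>M/(704\beta^2)$ or $\Delta\ge\beta T/16$. The error is therefore at least
\[
\frac12\min\Big\{\frac{rM}{1408\beta^2},\ \frac{\beta T}{16}\Big\}=\Omega\big((MrT^2)^{1/3}\big).
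\]
In both cases, some realization of $(\theta,b)$ attains the average. It fixes the sequence and the rule.
\end{proof}

Hedge is an $O(M)$-learner for this class. So for constant $\pi_0\le3/8$, Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to logarithmic factors. When $\cY$ is a simplex, the lower bound also holds for one-hot outcomes. Replace each $y_t$ by an independent vertex with mean $y_t$. This leaves the expectation in~\eqref{eq:lb} unchanged, and a player who sees $b_t$ can simulate the vertex.

\section{Optimal Rates for $\Phi$-Regret Minimization}\label{sec:phi}

Let the action set $\cZ$ and the loss set $\cL$ be compact convex subsets of the Euclidean unit ball $\mathbb B\subset\R^d$. We assume $d\ge3$, since smaller dimensions embed in $\R^3$. Let $\Phi$ be a class of deviations $\phi:\cX\times\cZ\to\cZ$.

The protocol is that of Definition~\ref{def:model}, with actions $z_t\sim\mu_t$ in place of forecasts and losses $\ell_t\in\cL$ in place of outcomes. The loss is revealed with probability $\pi(z_t)$, for an unknown $\pi:\cZ\to[\pi_0,1]$. The goal is to control
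\[
\Reg^\Phi_T=\sup_{\phi\in\Phi}\sum_{t=1}^T\E_{z\sim\mu_t}\big[\ell_t^\top(z-\phi(x_t,z))\big].
\]

\subsection{Replays Have a Second-Order Cost}

Let $\sigma(p)$ be a minimizer of $p^\top z$ over $\cZ$, and let $\hat p=p/\|p\|$. For $p=0$, let $\hat p$ be a fixed unit vector and set $\sigma(0)=\sigma(\hat p)$. As in \cite{FP26}, we forecast the loss, play $z_t=\sigma(p_t)$, and use the tests
\[
h_\phi(x,p)=\sigma(p)-\phi(x,\sigma(p)).
\]
The forecaster then faces the censoring rule $\pi\circ\sigma$ on $\cL$.

\begin{theorem}\label{thm:phi}
Let $B\ge1$ bound the norms of the tests $h_\phi$, and suppose that $\{h_\phi/B:\phi\in\Phi\}$ has a $\Lambda$-learner. For a suitable $\rho$ and $\gamma$, best responding to Algorithm~\ref{alg:replay} guarantees
\[
\E\,\Reg^\Phi_T=O\Big(\frac{B\log T}{\pi_0}\Big(\sqrt{\Lambda T}+(\Lambda\log T)^{1/3}\,T^{\frac23-\frac2{3(d-1)}}\Big)\Big)
\]
for every censoring rule and every strategy of Nature.
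\end{theorem}

\begin{proof}
We measure distances on the boundary of $\cZ+\mathbb B$, as in the polytope approximation of Bronshtein and Ivanov \cite{BI75}. Let
\[
\iota(p)=\sigma(p)-\hat p,\qquad\rho(p,q)=\tfrac14\|\iota(p)-\iota(q)\|\le1.
\]
We have $\hat q^\top(\sigma(p)-\sigma(q))\ge0\ge\hat p^\top(\sigma(p)-\sigma(q))$ and $\|q\|\le1$. Together with $a^\top b\le\frac14\|a+b\|^2$, this gives
\[
q^\top(\sigma(p)-\sigma(q))\le(\hat q-\hat p)^\top(\sigma(p)-\sigma(q))\le4\rho(p,q)^2.
\]
Moreover, $q_t^\top\phi(x_t,z_t)\ge q_t^\top\sigma(q_t)$. Therefore
\[
\ell_t^\top(z_t-\phi(x_t,z_t))\le h_\phi(x_t,p_t)^\top(\ell_t-q_t)+4\rho(p_t,q_t)^2.
\]
Theorem~\ref{thm:red} with $\kappa=2$ controls both terms, once we divide the tests by $B$ and halve $\cL$ so that its diameter is at most one. It remains to find a $2$-budget $W=O(T^{1-2/(d-1)}\log T)$.

The vector $-\hat p$ is an outer normal of $\cZ+\mathbb B\subseteq2\mathbb B$ at $\iota(p)$. So $\iota(p)$ is the projection onto $\cZ+\mathbb B$ of some point on the sphere of radius two. Projections do not increase distances. Hence points that are more than $r\le1$ apart in $\rho$ yield equally many points on the unit sphere that are more than $2r$ apart. The balls of radius $r$ around the latter are disjoint and lie in a spherical shell, so their number is at most
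\[
\frac{(1+r)^d-(1-r)^d}{r^d}\le2d\,(2/r)^{d-1}\le(8/r)^{d-1}.
\]
Thus $N_j\le(8\cdot2^j)^{d-1}$.

If $T<8^{d-1}$, take $W=T\le64\,T^{1-2/(d-1)}$. Otherwise, let $J$ be the largest integer with $(8\cdot2^J)^{d-1}\le T$. For $j\le J$,
\[
4^{-j}N_j\le64\,(8\cdot2^j)^{d-3}\le64\,T^{1-2/(d-1)},
\]
and $4^{-(J+1)}T$ obeys the same final bound. Since $J\le\log_2T$, this gives the required budget.
\end{proof}

In particular, let $\Phi$ consist of the deviations of norm at most $R$ in a vector-valued RKHS whose kernel has operator norm at most one on the diagonal. Projected gradient descent over the whole ball of radius $R$ gives $B=1+R$ and $\Lambda=O(1)$. The $\sqrt T$ guarantee of \cite{FP26} for kernel deviations thus survives an unknown censoring rule, up to logarithms, on every action set with $d\le5$.

\subsection{A Matching Lower Bound for Kernel Deviations}

Let a context be a triple $x=(u,v,g)$, where $u,v\in\R^d$ are orthonormal and $g$ is a positive integer. Consider the kernel
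\[
\Gamma(x,x')=uu'^\top+\mathbf 1\{g=g'\}\,vv'^\top,
\]
which has operator norm one on the diagonal. Its RKHS contains the map $x\mapsto w_0u+w_gv$, with norm at most $\|w\|_2$, for every square-summable sequence $w$. Let $\Phi$ consist of those maps with $\|w\|_2\le2$ that take values in $\mathbb B$. These deviations ignore the action.

\begin{theorem}\label{thm:philower}
Let $\cZ=\cL=\mathbb B$. For every algorithm, there are a fixed sequence $(x_t,\ell_t)_{t\le T}$ and a $1$-Lipschitz rule $\pi:\cZ\to[3/8,5/8]$ such that
\[
\E\,\Reg^\Phi_T=\Omega\Big(\sqrt T+T^{\frac23-\frac2{3(d-1)}}\Big).
\]
\end{theorem}

\begin{proof}
Let $r=\frac14T^{-1/(d-1)}$. The second term is of order $(r^2T^2)^{1/3}$, which is at least $\sqrt T$ exactly when $r^4\ge1/T$. If $r^4<1/T$, use a constant context and independent uniform losses $\pm u$. The algorithm has expected loss zero, while the better of the deviations $\pm u$ has expected loss $-\Omega(\sqrt T)$. So assume $r^4\ge1/T$.

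A maximal $4r$-separated subset of the unit ball of $\R^{d-1}$ has at least $(4r)^{-(d-1)}=T$ points. Lifting them to a hemisphere gives unit vectors $u_1,\dots,u_T$ at pairwise distance at least $4r$. Choose unit vectors $v_t\perp u_t$. Use the construction of Section~\ref{sec:lower} with
\[
M=\big\lfloor(T/r^2)^{1/3}\big\rfloor\le\sqrt T,\qquad\beta=\tfrac1{12}(r^2/T)^{1/6}\le\tfrac r{12}.
\]
Nature plays $x_t=(u_t,v_t,g(t))$ and $\ell_t=-(u_t+b_tv_t)/\sqrt2$. Since $M\beta^2\le1$, some deviation in $\Phi$ plays
\[
z^*_t=\frac{u_t+\beta\theta_{g(t)}v_t}{\sqrt{1+\beta^2}}
\]
in every round. For $z\in\mathbb B$ we have $(z_t^*)^\top(z^*_t-z)\ge\frac12\|z^*_t-z\|^2$. Therefore
\[
\sqrt2\,\E\big[\ell_t^\top(z_t-z^*_t)\big]\ge\E\Big[\tfrac12\|z^*_t-z_t\|^2-|e_t|\,\|z^*_t-z_t\|\Big]\ge\E\Big[\tfrac14\|z^*_t-z_t\|^2-e_t^2\Big].
\]
Put $\Delta=\sum_t\E\|z^*_t-z_t\|^2$. As $\|z^*_t-u_t\|\le\beta$, a stray round has $\|z^*_t-z_t\|\ge r/2$, and so $\Delta\ge r^2\nu/4$. Lemma~\ref{lem:hard}(a) gives $\sum_t\E e_t^2\le4\beta^2\nu\le\Delta/9$. The expected regret is thus at least $\Delta/11$.

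The two possible values of $z^*_t$ are at least $\beta$ apart. Let $\hat\theta_t$ indicate the one nearer to $z_t$. A wrong guess forces $\|z^*_t-z_t\|\ge\beta/2$. By Lemma~\ref{lem:hard}(b),
\[
\Delta\ge\min\Big\{\frac{r^2M}{2816\beta^2},\ \frac{\beta^2T}{16}\Big\}=\Omega\big((r^2T^2)^{1/3}\big).
\]
Some realization of $(\theta,b)$ attains the average regret.
\end{proof}

\end{document}
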